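# A Short Proof of the Dimension of the Pickup and Delivery Travelling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumitrescu showed that the polytope of the symmetric pickup and delivery travelling salesman problem with $n\ge2$ requests has dimension $2n^2-n-2$. We give a short, self-contained proof, which consists of reversing an initial or final segment of a route and then counting runs of pickups. The same approach, with a lemma on adding a request, also shortens the proofs of her three facet theorems. These concern order matching constraints on a set of at least two pickups, precedence constraints, and lifted subtour elimination constraints under her conditions on the vertex set. For precedence constraints we require at least three vertices on each side of the cut. This removes a boundary case of the original statement in which the inequality is an equation.

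**Keywords.** Travelling salesman problem, pickup and delivery, dimension, facets, lifting.

## 1 Introduction

In the pickup and delivery travelling salesman problem (PDTSP), one vehicle must serve $n$ requests, each made up of a pickup vertex and a delivery vertex. It follows a Hamiltonian tour on which every pickup comes before the matching delivery, and the aim is to minimise the length of this tour. We consider symmetric lengths, without capacities or time windows.

Balas, Fischetti and Pulleyblank [1] studied the polytope of the asymmetric problem with general precedence constraints. For the symmetric PDTSP, Ruland [8] and Ruland and Rodin [9] gave a formulation and several families of valid inequalities, and Ruland bounded the dimension of the polytope above by $2n^2-n-2$. Dumitrescu [3, Theorem 3.5] proved that this bound is attained, and went on to identify three classes of facets [3, Theorems 5.4, 5.8 and 5.14]. The dimension and facets are also treated in the journal article of Dumitrescu, Ropke, Cordeau and Laporte [4], together with a branch-and-cut algorithm.

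The dimension proof in [3] orders the edges and builds a triangular matrix from eight families of linear combinations of tours. Each facet proof repeats this construction with a new edge order and many subcases. We are not aware of an earlier proof by a different method.

We determine instead the edge weights that give all tours the same length. Once the depot edges are eliminated, a segment reversal shows that such a weight depends only on whether the ends of an edge are pickups or deliveries. This leaves three unknowns and one equation. The argument gives the upper and lower bounds together and uses no earlier result on the PDTSP. Its complete proof is in Sections 2 and 3. Sections 4 and 5 treat the facets.

The general techniques are known. Computing a dimension from the valid equations is the usual indirect method [6, Chapter I.4]. Queyranne and Wang [7] studied the travelling salesman polytope by projecting away a vertex to obtain Hamiltonian paths, which is how we treat the depot. Segment reversal is the 2-opt move [2], and lifting facets to larger instances is a classical device for the travelling salesman polytope [5, 7]. Our contribution is the short proofs that these techniques yield for the PDTSP.

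## 2 Definitions and notation

We use the model of [3, 8], with $n\ge2$ throughout. The *pickups* form the set $P=\{1,\dots,n\}$. The *delivery* of $i$ is $i'=n+i$, and $D=\{1',\dots,n'\}$. Pickups and deliveries are called *customers*. The depot has two copies, $0$ and $2n+1$, so the vertex set is $V=P\cup D\cup\{0,2n+1\}$.

The edge set $E$ contains all $\binom{2n}{2}$ pairs of customers. Such a pair is a *pickup edge*, a *delivery edge* or a *mixed edge* according as it contains two, no or one pickups. The remaining edges are the *depot edges*: they join $0$ to each pickup, $2n+1$ to each delivery, and $0$ to $2n+1$.

A *route* is an ordering $\sigma$ of the customers in which $i$ precedes $i'$ for every $i$. The corresponding *tour* is the cycle $(0,\sigma,2n+1)$. The *PDTSP polytope* is the convex hull in $\mathbb R^E$ of the incidence vectors of the tours. A *run* of a set of customers in a route is a maximal block of consecutive entries belonging to that set.

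A *weight* $c$ assigns a real number $c_{uv}=c_{vu}$ to each pair of customers. The weight $c(\sigma)$ of a route is the sum of $c_{uv}$ over its consecutive pairs. For a nonempty set $\mathcal F$ of routes, let $W(\mathcal F)$ be the vector space of weights that are constant on $\mathcal F$.

**Lemma 2.1** *The convex hull of the tours given by $\mathcal F$ has dimension $\binom{2n}{2}-\dim W(\mathcal F)$.*

**Proof.** Every tour has $x_{0,2n+1}=1$. Each customer $v$ lies on exactly one depot edge, whose coordinate is $2-\sum_u x_{uv}$, with the sum taken over the other customers. The depot coordinates are thus affine functions of the others, and deleting them preserves dimension. In the remaining space $\mathbb R^{\binom{2n}{2}}$, the differences of the incidence vectors span the orthogonal complement of $W(\mathcal F)$. ■

## 3 Dimension of the PDTSP polytope

**Theorem 3.1** *For every $n\ge2$, the PDTSP polytope has dimension $2n^2-n-2$.*

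**Proof.** Since $\binom{2n}{2}=2n^2-n$, we must show that the weights that are constant on all routes form a space of dimension two. Let $c$ be such a weight.

Take two pickups $i,j$ and any third customer $v$. Form a route by listing the pickups other than $v$, starting with $i$ and ending with $j$, then $v$, and then the remaining deliveries. Reversing the first list gives another route:
$$(i,\dots,j,\;v,\;\dots)\quad\longleftrightarrow\quad(j,\dots,i,\;v,\;\dots).$$
The only change is that the edge $jv$ becomes $iv$. Hence $c_{iv}=c_{jv}$. Likewise, for two deliveries $i',j'$ and any third customer $v$, reversing a final list of all deliveries other than $v$ gives $c_{i'v}=c_{j'v}$.

So the weight of an edge does not change when one end is replaced by another customer of the same kind. Therefore $c$ has a single value $a$ on pickup edges, a single value $b$ on delivery edges, and a single value $m$ on mixed edges.

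Now consider any weight of this form. A route starts with a pickup and ends with a delivery. If it has $r$ runs of pickups, it therefore has $r$ runs of deliveries, and its weight is
$$(n-r)(a+b)+(2r-1)m.$$
The routes $(1,\dots,n,1',\dots,n')$ and $(1,1',\dots,n,n')$ have $r=1$ and $r=n>1$. Thus the weight is constant on all routes if and only if $a+b=2m$. This equation defines a space of dimension two. ■

## 4 Valid inequalities for the PDTSP polytope

We recall the three families to be studied and describe their *tight* routes, that is, the routes whose tours give equality. The first two families are due to Ruland [8] and the third to Dumitrescu [3]. We write $x(S)$ for the sum of $x$ over the edges inside $S$, and $x(S:T)$ for the sum over the edges between disjoint sets $S$ and $T$. When one request has a special role, we label it $1$.

**Proposition 4.1 (Order matching constraints)** *For $S\subseteq P$, the inequality*
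$$x(S)+\sum_{i\in S}x_{ii'}\le|S|\tag{1}$$
*is valid. A route is tight if and only if each $i\in S$ is immediately followed by $i'$ or by a member of $S$.*

**Proof.** Assign each edge of the route counted on the left to its earlier end. This end lies in $S$, and no vertex receives two edges. ■

**Proposition 4.2 (Precedence constraints)** *Let $U\subseteq V$ contain $0$ but not $2n+1$, and suppose that $i=1$ is the unique pickup with $i\notin U$ and $i'\in U$. Put $A=U\setminus\{0\}$, and let $B$ be the set of customers outside $U$. Then*
$$x(U:V\setminus U)\ge4\tag{2}$$
*is valid. A route is tight if and only if it has the form $(\sigma_1,\tau_1,\sigma_2,\tau_2)$, where $\sigma_1,\sigma_2$ are sequences in $A$ and $\tau_1,\tau_2$ are sequences in $B$, and $\sigma_1,\tau_2$ may be empty.*

**Proof.** A tour visits $0,1,1',2n+1$ in this cyclic order, and these vertices lie alternately inside and outside $U$. So it crosses the cut at least four times. The stated form says that there are no further crossings. ■

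**Proposition 4.3 (Lifted subtour elimination constraints)** *Let $S$ be a set of customers containing $1$ and $1'$. Put $H'=\{j':j\in S\cap P,\ j'\notin S\}$ and $A=S\setminus\{1\}$. Then*
$$x(S)+x(\{1\}:H')\le|S|-1\tag{3}$$
*is valid. On a route with $r$ runs of $A$, its slack is $r-x(\{1\}:A\cup H')$.*

**Proof.** The slack formula follows from $x(A)=|A|-r$. We have $r\ge1$, so the slack could be negative only if $1$ had two neighbours in $A\cup H'$. In that case some member of $A$ precedes $1$, namely the predecessor of $1$ or the pickup of that predecessor. Since $1'\in A$ comes after $1$, we then have $r\ge2$. ■

## 5 Facets of the PDTSP polytope

Consider a valid inequality whose set $\mathcal F$ of tight routes is nonempty and omits some route. By Lemma 2.1 and Theorem 3.1,
$$\text{the inequality defines a facet}\iff\dim W(\mathcal F)\le3.\tag{4}$$
In particular, it suffices to find three edges such that every $c\in W(\mathcal F)$ vanishing on them is zero.

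The next lemma lets us disregard requests that do not occur in the inequality. Call a facet-defining inequality $wx\le w_0$ *liftable* if $w\ge0$, $w$ vanishes on the depot edges, and the following conditions hold.

- **(L1)** The bipartite graph on $P\cup D$ that joins the first and last entries of each tight route is connected.
- **(L2)** Some tight route uses a delivery edge with coefficient zero, and some tight route uses a mixed edge with coefficient zero.

**Lemma 5.1** *If a request is added to the instance and all new edges receive coefficient zero, a liftable inequality remains facet defining and liftable.*

**Proof.** Let $k,k'$ be the new customers. Deleting them from a new route gives an old route that contains all its old customer edges. As $w\ge0$, the inequality remains valid. Appending $(k,k')$ to a route that is not tight gives another such route. If $\sigma$ is an old tight route, then
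$$(k,k',\sigma),\qquad(\sigma,k,k'),\qquad(k,\sigma,k')$$
are tight. These routes show that (L1) and (L2) persist.

Let $c$ have the constant value $K$ on the new tight routes, and put $\nu=c_{kk'}$. If $\sigma$ starts at $i$ and ends at $j'$, the three routes give
$$K-c(\sigma)=\nu+c_{k'i}=\nu+c_{kj'}=c_{ki}+c_{k'j'}.$$
By (L1), the middle equality forces all the $c_{k'i}$ and $c_{kj'}$ to have a common value $m$. By (L1) again, the last equality then forces all the $c_{ki}$ to have a common value $a$, and all the $c_{k'j'}$ a common value $b$. Here $i$ and $j'$ range over the old pickups and deliveries.

In particular $c(\sigma)$ is constant. So the restriction of $c$ to the old edges lies in a space of dimension at most three, by (4). It remains to show that $c=0$ whenever this restriction is zero.

In that case $K=\nu+m=a+b$. Inserting new customers into an edge with $w$-coefficient zero preserves tightness, so (L2) allows three more comparisons.

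- Inserting $(k,k')$ into the delivery edge gives $K=m+\nu+b$. Hence $b=0$.
- Inserting $k$ into that edge and putting $k'$ last gives $K=2m$. Hence $\nu=m$ and $a=2m$.
- Inserting $(k,k')$ into the mixed edge gives $K=a+\nu+b$ or $K=2m+\nu$, depending on its direction. Either way $K=3m$.

Thus $m=0$, and $c=0$. ■

### 5.1 Order matching constraints

**Theorem 5.2** *For every $S\subseteq P$ with $|S|\ge2$, inequality (1) defines a facet.*

The condition $|S|\ge2$ is part of the standing assumptions in [3].

**Proof.** By Lemma 5.1, it suffices to prove that (1) is facet defining and liftable when $S=P$. The route $(1,\dots,n,1',\dots,n')$ is then not tight. Two kinds of route are tight. A *nested* route lists all pickups and then their deliveries in the opposite order. An *alternating* route follows each pickup immediately by its delivery.

For any pickups $j,k$ there is a tight route from $j$ to $k'$, nested if $j=k$ and alternating otherwise. This gives (L1). The delivery edges of a nested route and the edges between different requests in an alternating route give (L2).

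Let $c$ be constant on tight routes. For distinct $i,j,k$, a nested route $(i,j,k,\dots,k',j',i')$ stays tight if its first two entries, or its last two, are exchanged. Hence $c_{ik}=c_{jk}$ and $c_{i'k'}=c_{j'k'}$. So $c$ is constant on pickup edges and constant on delivery edges.

Next fix $i$, and take $j,k\ne i$, possibly equal. Let $\sigma$ be a nested or alternating route from $j$ to $k'$ on the requests other than $i$. Comparing the tight routes $(i,i',\sigma)$ and $(\sigma,i,i')$ gives $c_{ji'}=c_{ik'}$. Thus all mixed edges between request $i$ and another request have the same weight. Any two requests share such an edge, so this weight does not depend on $i$.

Now suppose that $c_{12}=c_{1'2'}=c_{12'}=0$. Only the weights $c_{ii'}$ can be nonzero. A nested route with last pickup $i$ has weight $c_{ii'}$, so each $c_{ii'}$ equals the common weight $K$ of the tight routes. An alternating route then gives $nK=K$. Hence $c=0$, and (4) applies. ■

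### 5.2 Precedence constraints

**Theorem 5.3** *Let $U$ be as in Proposition 4.2, with $3\le|U|\le|V|-3$. Then inequality (2) defines a facet.*

**Proof.** Write $P_A=P\cap A$, and define $P_B,D_A,D_B$ similarly. Only request $1$ goes from $B$ to $A$, and $|A|,|B|\ge2$. Hence $P_A$ and $D_B$ are nonempty. A route that starts with $1$ and a member of $P_A$, and ends with a member of $D_B$ and $1'$, is not tight.

Suppose that an initial part of a route contains $1$ and has the form $(\sigma_1,\tau_1,\sigma_2)$ of Proposition 4.2, where now $\sigma_2$ may also be empty. It extends to a tight route if we append the unused members of $P_A,D_A,P_B,D_B$, in this order and increasingly within each set. We denote this completion by $*$.

We also use the symmetry that reverses routes and exchanges each $i$ with $i'$ (compare [3, Proposition 4.1]). If the roles of $A$ and $B$ are exchanged as well, it preserves the hypotheses and the tightness of routes.

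Let $c$ be constant on tight routes.

**1. Three classes of edges have constant weight.** Fix $v\in A$. Let $k$ be the pickup of $v$ if $v$ is a delivery, and let $k=1$ otherwise. Thus $k=1$ or $k\in A$. For a pickup $i\notin\{k,v\}$, compare the tight routes
$$(i,1,k,v,*)\quad\text{and}\quad(k,1,i,v,*),$$
where $1$ is written only once if $i=1$ or $k=1$. They give $c_{iv}=c_{kv}$. So for $v\in A$, all edges from $v$ to a pickup have equal weight. By symmetry, for $v\in B$, all edges from $v$ to a delivery have equal weight.

It follows that $c$ is constant on each of the following nonempty classes:

- the pickup edges meeting $A$;
- the delivery edges meeting $B$;
- the mixed edges $ij'$ with $j'\in A$ or $i\in B$.

For the last class, use $c_{ij'}=c_{1j'}=c_{11'}$ if $j'\in A$, and $c_{ij'}=c_{i1'}=c_{11'}$ if $i\in B$. By (4), we may suppose that these three constants are zero and must show that $c=0$.

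**2. Edges inside $P_B$ or $D_A$.** Let $v\in P_B\setminus\{1\}$, so that $v'\in B$. Compare the tight routes
$$(1,P_A,D_A,v,v',\rho)\quad\text{and}\quad(v,1,P_A,D_A,v',\rho),$$
where each set is listed increasingly and $\rho$ lists the rest of $P_B$ and then the rest of $D_B$. Apart from $1v$, every edge in which they differ belongs to a class of Step 1. Hence $c_{1v}=0$.

For distinct $u,v\in P_B\setminus\{1\}$, the routes $(1,u,v,*)$ and $(u,1,v,*)$ give $c_{uv}=c_{1v}=0$. So $c$ vanishes inside $P_B$, and by symmetry inside $D_A$.

**3. Edges between $P_A$ and $D_B$.** These are the only edges left. The tight route $(1,*)$ uses none of them, so every tight route has weight zero. Given $i\in P_A$ and $j'\in D_B$, take the tight route $(j,1,j',i,*)$ if $i\ne j$, and $(i,i',1,*)$ if $i=j$. Its only edge between $P_A$ and $D_B$ is $ij'$. Hence $c_{ij'}=0$. ■

**Remark 5.4** Theorem 5.8 of [3] also allows $|U|=|V|-2$, but this case must be excluded. Here $V\setminus U=\{1,2n+1\}$, and these two vertices are not adjacent. Every tour therefore crosses the cut exactly four times, and (2) is an equation on the whole polytope.

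### 5.3 Subtour elimination constraints

**Theorem 5.5** *Let $S$ be as in Proposition 4.3. Suppose that $H'\ne\emptyset$, and that $i'\in S$ implies $i\in S$ for every pickup $i$. Then inequality (3) defines a facet.*

These are the conditions of [3, Assumption 5.11]. The theorem is stated there for $n\ge3$, and the proof below covers $n=2$ as well.

**Proof.** At least two pickups lie in $S$, and a request whose pickup is outside $S$ does not occur in (3). By Lemma 5.1, it suffices to prove that (3) is facet defining and liftable when $P\subseteq S$.

Put $U=A\cup\{0\}$, so that $B=\{1\}\cup H'$. This set $U$ satisfies the hypotheses of Theorem 5.3. Consider a route with $r$ runs of $A$, and let $\varepsilon$ be $1$ if it starts with the pickup $1$, and $0$ otherwise.

All customers other than $1$ lie in $A\cup H'$. By Proposition 4.3, the slack of (3) is therefore $r-(2-\varepsilon)$. Since $1$ is the only pickup outside $U$, the tour meets $U$ in $r+\varepsilon$ separate stretches. So the slack of (2) is $2(r+\varepsilon)-4$. The two inequalities thus have the same tight routes, and (3) defines a facet by Theorem 5.3.

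Finally, the routes
$$(P,\;D\cap S,\;H')\quad\text{and}\quad(P\setminus\{1\},\;H',\;1,\;D\cap S)$$
are tight, whatever the order within each set. In the graph of (L1), the first kind joins every pickup to every member of $H'$, and the second joins every member of $D\cap S$ to a pickup. So this graph is connected. The edge entering $H'$ has coefficient zero in both kinds of route. It is a delivery edge in the first and a mixed edge in the second, which gives (L2). ■

## 6 Conclusions and future work

For $n\ge2$, the dimension of the PDTSP polytope follows from a segment reversal and a count of runs. Comparisons of the same kind prove the three facet theorems of [3], with the correction in Remark 5.4. They also show that, when all pickups lie in $S$, the lifted subtour elimination facet coincides with a precedence facet, and that the other cases of Theorem 5.5 arise by adding requests. It would be interesting to know which other PDTSP facets satisfy the hypotheses of Lemma 5.1.
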